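# Estimate-then-Decode Receivers for Nonlinear Gaussian Encryption: The Gap to Wyner's Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bereyhi, Loureiro, Krzakala, Müller and Schulz-Baldes proposed a wiretap scheme in which a spherical codeword passes through a Gaussian random field, and the receiver estimates a point on the sphere before decoding. They left open whether better codebooks bring this scheme to Wyner's limit. We answer the question for all polynomial covariance functions, all rotation-equivariant estimators, and all outer codes that are chosen independently of the field and decode from the estimate alone.

Let the power be one, and let the legitimate channel have noise variance $\sigma_1^2$ and capacity $\mathcal C_1$. The smallest gap to Wyner's limit over fields of order at most $\lambda$ is positive for every $\lambda$, and it equals $(1+o(1))(1+\sigma_1^2)\,\mathcal C_1^2/\log^2\lambda$ as $\lambda\to\infty$. Least squares attains this up to a constant factor. For fixed $\lambda\ge2$ and a fixed eavesdropper, the gap diverges as $\frac12\log\log(1/\sigma_1^2)$ when $\sigma_1\to0$. The proofs do not use the replica method. They rest on a variational formula for the information that a Gaussian field carries about an arbitrary spherical input.

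**Index Terms.** Nonlinear generative models, Gaussian random fields, wiretap channel, spherical codes, separation loss.

## I. Introduction

The cost of separating estimation from decoding is well understood for linear models [6]–[8]. For nonlinear models, the same question arises in secure transmission. Fyodorov [3] encrypts a point of a sphere by a nonlinear Gaussian random field and recovers it by least squares. Bereyhi et al. [1, Sec. V-B] turn this into a wiretap scheme: messages are placed on the sphere, and the receiver outputs the codeword nearest to its least-squares estimate.

The rates computed in [1] fall short of Wyner's limit [4], [5]. The authors attribute the gap mainly to the minimum-distance design of their codebook, and they propose denser random codebooks as a direction for future work.

This work determines how far the strategy can be taken. We optimize jointly over the outer code, the estimator, the dimension of the sphere, the artificial noise and the covariance function. No field of bounded order reaches Wyner's limit. The limit is approached as the order grows, but a gap $\epsilon$ requires an order exponential in $1/\sqrt\epsilon$.

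### A. Contributions and Tools

Throughout, the estimator commutes with rotations and the outer code does not depend on the realization of the field. The decoder sees only the estimate. Secrecy means a vanishing leakage rate, as in [1]. We prove the following.

- **A given field.** Randomly binned uniform codebooks are optimal among all outer codes when an explicit signal-to-noise condition holds. Without the condition, they are optimal among codes whose decoder recovers the transmitted point (Theorem 1).
- **High order.** The best gap is positive at every order, and we find its asymptotics with the exact constant (Theorem 2).
- **Least squares.** The estimator used in [1], [3] has a gap of the optimal order $1/\log^2\lambda$ (Theorem 3).
- **Fixed order.** The gap is unbounded at high signal-to-noise ratio, for every codebook (Theorem 4).

The main difficulty in the converse is to bound the eavesdropper's information from below for an arbitrary codebook, where overlaps need not concentrate. We split the input distribution into finitely many parts on which they do concentrate. We then apply the adaptive interpolation of Barbier and Macris [11] to each part.

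### B. Notation

Vectors are bold, logarithms are natural, and $[a]^+=\max\{a,0\}$. The unit sphere of $\mathbb R^D$ is $\mathbb S^{D-1}$. "With high probability" (w.h.p.) refers to $N\to\infty$ with the other parameters fixed.

## II. Statement of the Problem

We rescale the sphere of [1] to unit radius.

**Definition 1 (Gaussian field).** Let $\Phi(q)=\sum_{\ell=1}^\lambda c_\ell q^\ell$ be nonzero with $c_\ell\ge0$, and let $\psi(\mathbf u)=(\sqrt{c_\ell}\,\mathbf u^{\otimes\ell})_{\ell\le\lambda}$. The field $\mathcal V:\mathbb S^{D-1}\to\mathbb R^N$ has entries $\mathcal V_n(\mathbf u)=\mathbf j_n^{\mathsf T}\psi(\mathbf u)$, where the $\mathbf j_n$ are independent standard Gaussian vectors. Each entry has covariance $\Phi(\mathbf u^{\mathsf T}\mathbf u')$. We say that the field has order at most $\lambda$.

The field is public, and $D/N\to\mu\in(0,\infty)$. When the transmitter selects $\mathbf s\in\mathbb S^{D-1}$, terminal $i\in\{1,2\}$ observes
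$$\mathbf y_i=\mathcal V(\mathbf s)+\mathbf w_0+\mathbf w_i. \tag{1}$$
The artificial noise $\mathbf w_0$ and the channel noise $\mathbf w_i$ are independent and white Gaussian, with variances $\theta^2$ and $\sigma_i^2$. Terminal 2 is the eavesdropper, and $0<\sigma_1^2<\sigma_2^2$. We write $v_i=\sigma_i^2+\theta^2$ and impose the power constraint $\Phi(1)+\theta^2\le1$. Wyner's limit is
$$C_{\rm W}=\mathcal C_1-\mathcal C_2,\qquad \mathcal C_i=\tfrac12\log(1+1/\sigma_i^2).$$

### A. Estimate-then-Decode Receivers

**Definition 2 (Blind estimator).** A possibly randomized rule $\hat{\mathbf s}(\mathbf y,\mathcal V)\in\mathbb S^{D-1}$ is *blind* if $\hat{\mathbf s}(\mathbf y,\mathcal V\circ\mathbf O)$ has the law of $\mathbf O^{\mathsf T}\hat{\mathbf s}(\mathbf y,\mathcal V)$ for every orthogonal matrix $\mathbf O$.

Least squares over the sphere, with ties broken in a rotation-invariant way, is blind. Any estimator becomes blind after conjugation by a uniformly random rotation, and this does not change its performance under the uniform prior.

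For a blind estimator, the law of the *overlap* $\rho=\mathbf s^{\mathsf T}\hat{\mathbf s}$ does not depend on $\mathbf s$. Given $(\mathbf s,\rho)$, the component of $\hat{\mathbf s}$ orthogonal to $\mathbf s$ has a uniform direction.

**Definition 3 (Achievable rate).** An *outer code* consists of a stochastic map from a uniform message $M\in\{1,\dots,\lceil e^{NR}\rceil\}$ to $\mathbf s$, and a decoder $\hat M=\hat M(\hat{\mathbf s}(\mathbf y_1,\mathcal V))$. Both maps are fixed before the field is drawn. The rate $R$ is *achievable* if a sequence of outer codes satisfies
$$\Pr\{\hat M\ne M\}\to0,\qquad \tfrac1N I(M;\mathbf y_2|\mathcal V)\to0 .$$

Let $G(\lambda)$ be the infimum of $C_{\rm W}-R$ over achievable rates, fields of order at most $\lambda$, parameters $\mu,\theta$, and blind estimators. Let $G_{\rm LS}(\lambda)\ge G(\lambda)$ be the same infimum with the estimator fixed to least squares.

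### B. Some Earlier Studies

The closest works are [1], its conference version [2], and [3]. Fyodorov predicts the least-squares overlap by the replica method. The rates in [1, Sec. V-B] combine this prediction with an approximation for spherical codes. We know of no earlier converse for this scheme beyond Wyner's limit.

For linear fields, the loss from separate estimation and decoding appears in the work of Verdú and Shamai [6], Müller and Gerstacker [7], and Guo and Verdú [8]. Identity (7) below extends their expression to nonlinear fields. Rigorous information formulas for the linear model with i.i.d. inputs are due to Reeves and Pfister [9] and Barbier et al. [10]. Proposition 2(a) is the spherical counterpart of the replica prediction in [1, Corollary 1].

## III. Secrecy Rate of a Given Field

### A. The Variational Problem

Consider $\mathbf y=\mathcal V(\mathbf s)+\mathbf w$ with noise variance $v$. Put $\xi(q)=\Phi(1)-\Phi(q)$ and
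$$g(q)=\log\Big(1+\frac{\xi(q)}v\Big),\qquad g^*(r)=\max_{0\le q\le1}\{g(q)-\mu r(1-q)\}. \tag{2}$$
On $[0,1]$, the function $g$ is concave and strictly decreasing, and $|g''|$ is nondecreasing. The function $g^*$ is convex and nonnegative. It vanishes for $r\ge r_{\max}:=\Phi'(1)/(\mu v)$.

With $\phi(m)=-\log(1-m)-m$, define
$$\mathcal I=\frac12\min_{0\le m<1}\{g(m)+\mu\phi(m)\}, \tag{3}$$
and let $m^\star$ be the largest minimizer. The minimum is concave in $\mu$ and $\phi$ is injective. Hence the minimizer is unique for all but countably many $\mu$. A subscript $i$ on $g$, $g^*$, $\mathcal I$ or $m^\star$ means that $v=v_i$.

We compare the field with the auxiliary channel $\mathbf z_r=\sqrt{rD}\,\mathbf s+\mathbf z$, where $\mathbf z$ is independent standard Gaussian noise.

**Proposition 1 (Arbitrary input).** *Fix $\Phi,\mu,v$, as well as $r_0\ge0$ and $\epsilon>0$. There are $L$ and $N_0$ with the following property. For every $N\ge N_0$ and every law of $\mathbf s$, independent of $\mathcal V$, some function $\omega(\mathbf s)$ with at most $L$ values satisfies*
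$$\Big|\frac2NI(\mathbf s;\mathbf y,\mathbf z_{r_0}|\mathcal V)-\sum_j\Pr\{\omega=j\}\min_{r\ge0}\Big\{\frac2NI(\mathbf s;\mathbf z_{r_0+r}|\omega=j)+g^*(r)\Big\}\Big|\le\epsilon. \tag{4}$$
*For the uniform law, $\omega$ can be taken constant.*

*Proof:* See Appendix A. ∎

**Proposition 2 (Uniform input).** *Let $\mathbf s$ be uniform on the sphere.*

*(a) We have $I(\mathbf s;\mathbf y|\mathcal V)/N\to\mathcal I$, and the information density has variance $O(N)$.*

*(b) Every estimator with values on the sphere has $\limsup\mathbb E\rho^2\le m^\star$.*

*(c) If the minimizer in (3) is unique, some blind estimator has $\rho^2\to m^\star$ in probability.*

*Proof:* See Appendix B. ∎

### B. Optimal Outer Codes

The next lemma replaces the estimate by the output of a Gaussian channel.

**Lemma 1.** *Let a blind estimator have $\limsup\mathbb E\rho^2\le m<1$, and let $t'>m/(1-m)$. Every sequence of outer codes with vanishing error probability satisfies*
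$$NR\le I(M;\mathbf z_{t'})+o(N).$$
*If the decoder also recovers $\mathbf s$ w.h.p., then $I(\mathbf s;\mathbf y_2|M,\mathcal V)\le I(\mathbf s;\mathbf z_{t'}|M)+o(N)$.*

*Proof:* See Appendix C. ∎

**Theorem 1.** *Fix $\Phi,\mu,\theta$, a blind estimator and $m\in[0,1)$. Put $t=m/(1-m)$ and $B=\frac\mu2\log(1+t)$.*

*(a) If $\rho^2\ge m-o(1)$ w.h.p., every rate below $B-\mathcal I_2$ is achievable with nearest-codeword decoding up to sign.*

*(b) If $\limsup\mathbb E\rho^2\le m$, every achievable rate satisfies $R\le B$ and*
$$R\le[B-\mathcal I_2]^++\tfrac12g_2^*(t). \tag{5}$$
*The last term is zero if $\mu t\ge\Phi'(1)/v_2$. It can also be dropped if the decoder recovers $\mathbf s$ w.h.p.*

In either of these two cases, an estimator with $\rho^2\to m$ has optimal rate exactly $[B-\mathcal I_2]^+$. By Proposition 2, part (b) applies to every blind estimator with $m=m_1^\star$.

*Proof:* (a) Choose $R'>\mathcal I_2$ with $R+R'<B$. Give each message $\lceil e^{NR'}\rceil$ independent uniform codewords, and send one of them at random. The decoder picks the codeword $\mathbf c$ that maximizes $|\mathbf c^{\mathsf T}\hat{\mathbf s}|$. An independent codeword has $|\mathbf c^{\mathsf T}\hat{\mathbf s}|\ge|\rho|$ with probability at most $(1-\rho^2)^{(D-1)/2}$. The union bound gives reliability.

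For secrecy, we use the usual soft-covering argument [16]. Let $\imath$ be the eavesdropper's information density under the uniform input. By Jensen's inequality, the leakage averaged over codebooks is at most
$$\mathbb E\log(1+e^{\imath-NR'})\le\log2+\mathbb E[\imath-NR']^+ .$$
This is $o(N)$ by Proposition 2(a). Markov's inequality selects a codebook that is both reliable and secure.

(b) Let $t'>t$. Lemma 1 gives
$$NR\le I(\mathbf s;\mathbf z_{t'})-I(\mathbf s;\mathbf z_{t'}|M)+o(N).$$
Since $I(\mathbf s;\mathbf z_{t'})\le\frac D2\log(1+t')$, letting $t'\downarrow t$ proves $R\le B$.

Apply (4) to the law of $\mathbf s$ given each message, with $r_0=0$ and the choice $r=t'$. This gives
$$I(\mathbf s;\mathbf y_2|M,\mathcal V)\le I(\mathbf s;\mathbf z_{t'}|M)+\tfrac N2g_2^*(t')+o(N).$$
By secrecy, the left side equals $I(\mathbf s;\mathbf y_2|\mathcal V)-o(N)$. Hence
$$NR\le I(\mathbf s;\mathbf z_{t'})-I(\mathbf s;\mathbf y_2|\mathcal V)+\tfrac N2g_2^*(t')+o(N). \tag{6}$$
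If the decoder recovers $\mathbf s$, the second part of Lemma 1 gives (6) without the term $g_2^*$.

For any input law and $r\le t'$, the I-MMSE relation [13] and the linear estimator give
$$I(\mathbf s;\mathbf z_{t'})-I(\mathbf s;\mathbf z_r)\le\frac D2\log\frac{1+t'}{1+r}.$$
For $r>t'$, this difference is nonpositive. Moreover, $\min_r\{\mu\log(1+r)+g_2^*(r)\}=2\mathcal I_2$ by Propositions 1 and 2.

Now apply (4) to the unconditional law of $\mathbf s$. Conditioning on $\omega$ changes $I(\mathbf s;\mathbf z_{t'})$ by at most $\log L$. Therefore the first two terms on the right of (6) sum to at most $N[\frac\mu2\log(1+t')-\mathcal I_2]^++o(N)$. Let $t'\downarrow t$. ∎

## IV. Low-Order versus High-Order Fields

We now optimize the field. In this section, $t$ and $B$ are evaluated at $m=m_1^\star$. Set
$$x=\mu m,\qquad \kappa=\frac{1+\sigma_1^2}{1+\sigma_2^2},\qquad \Delta=g_1^*(t)-g_2^*(t),\qquad X=(1-m)^2|g_1''(m)|.$$
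The following lemma shows that a large rate needs a large $x$, whereas a small loss needs a small $x$.

**Lemma 2.** *Let the order be at most $\lambda$, and let $m>0$. Then $x<1$, $\mathcal I_1-\mathcal I_2\le C_{\rm W}$, $g_2^*(t)\le\kappa g_1^*(t)$, and*
$$2\mathcal I_1=2B+g_1^*(t), \tag{7}$$
$$2B\le x\log\frac e{1-m}\le x\log\frac{e\lambda(1-x)}{\sigma_1^2x}, \tag{8}$$
$$\Delta\ge\tfrac12\min\{X,(\kappa^{-1}-1)x\}, \tag{9}$$
$$X\ge x^2+\big[\sigma_1^2x^2-x(1-m)/m\big]^+. \tag{10}$$

*Proof:* Since $\theta^2+\xi\le1$, we have $(v_1+\xi)/(v_2+\xi)\le\kappa$ on $[0,1]$. Thus $|g_2'|\le\kappa|g_1'|$, $g_2\le\kappa g_1$ and $g_2^*\le\kappa g_1^*$. Also
$$g_1-g_2\le\log(\kappa v_2/v_1)\le2C_{\rm W},$$
which gives $\mathcal I_1-\mathcal I_2\le C_{\rm W}$.

Stationarity in (3) reads $|g_1'(m)|=\mu t$. Hence $g_1^*(t)=g_1(m)-x$, which is (7). By stationarity and the convexity of $\Phi$,
$$x=\frac{(1-m)\Phi'(m)}{v_1+\xi(m)}\le\frac{\xi(m)}{v_1+\xi(m)}<1. \tag{11}$$
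As $\Phi'(m)\le\lambda$, it follows that $x/(1-m)\le\lambda(1-x)/\sigma_1^2$. Together with $\frac1m\log\frac1{1-m}\le\log\frac e{1-m}$, this proves (8).

Let $m'$ attain the maximum defining $g_2^*(t)$. Then $m'\ge m$, because $|g_2'|<\mu t$ on $[0,m]$. Also $g_2(m')\ge\mu t(1-m')$, because $g_2^*\ge0$. With $\eta=(1-m')/(1-m)$, we obtain
$$\begin{aligned}\Delta&=\big[g_1(m)-g_1(m')-\mu t(m'-m)\big]+\big[g_1(m')-g_2(m')\big]\\&\ge\tfrac12X(1-\eta)^2+(\kappa^{-1}-1)x\eta .\end{aligned}$$
Since $(1-\eta)^2/2+\eta\ge1/2$, this gives (9).

Finally, $X=x^2+(1-m)^2\Phi''(m)/(v_1+\xi(m))$. Cauchy–Schwarz gives $\Phi''(m)\ge\Phi'(m)^2/\Phi(m)-\Phi'(m)/m$. Using $\Phi(m)\le1$ and (11), we obtain (10). ∎

### A. High-Order Fields

**Theorem 2.** *Fix $0<\sigma_1^2<\sigma_2^2$. Then $G(\lambda)>0$ for every $\lambda$, and*
$$\lim_{\lambda\to\infty}G(\lambda)\log^2\lambda=(1+\sigma_1^2)\,\mathcal C_1^2 .$$
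*The limit is attained by $\Phi(q)=q^\lambda$ without artificial noise.*

*Proof of the converse:* Take any sequence of schemes whose achievable rates $R$ tend to $C_{\rm W}$, and let $\lambda$ bound the order of each. Here $o(1)$ refers to this sequence. Since $0<R\le B$, Lemma 2 applies.

For each scheme, let $J_i$ be the limit of $I(\mathbf s;\mathbf y_i|\mathcal V)/N$ along a common subsequence of block lengths. Fano's inequality, secrecy and degradedness give $R\le J_1-J_2$. The entropy power inequality gives $e^{2J_1}-1\le(v_2/v_1)(e^{2J_2}-1)$. Therefore
$$e^{2R}\le1+\Big(\frac{\sigma_2^2}{\sigma_1^2}-1\Big)(1-e^{-2J_2}).$$
The right side is strictly increasing in $J_2$ and equals $e^{2C_{\rm W}}$ at $J_2=\mathcal C_2$. Hence $J_2\ge\mathcal C_2-o(1)$.

From (6), (7) and $\mathcal I_1\le\mathcal C_1$, we now get
$$R\le B-J_2+\tfrac12g_2^*(t)\le C_{\rm W}-\tfrac12\Delta+o(1).$$
Thus $\Delta\to0$. Since $\Delta\ge(1-\kappa)g_1^*(t)$, both $g_1^*(t)$ and $g_2^*(t)$ tend to zero. It follows that $B\ge\mathcal C_1-o(1)$. By (9) and (10), $x\to0$.

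Inequality (8) then yields
$$x\log\lambda\ge2\mathcal C_1-o(1),\qquad 1-m\le e^{1-\mathcal C_1/x}.$$
In particular $\lambda\to\infty$, which proves $G(\lambda)>0$ for each fixed $\lambda$.

Since $g_2^*(t)\to0$ and $R\to C_{\rm W}>0$, the positive part in (5) is eventually nonzero. Then (5) and (7) give
$$R\le\mathcal I_1-\mathcal I_2-\tfrac12\Delta\le C_{\rm W}-\tfrac12\Delta .$$
By (9) and (10),
$$C_{\rm W}-R\ge\frac{1+\sigma_1^2-o(1)}4\,x^2\ge(1-o(1))\frac{(1+\sigma_1^2)\,\mathcal C_1^2}{\log^2\lambda}.$$

*Proof of achievability:* Let $\Phi(q)=q^\lambda$ and $\theta=0$. Then $\mathcal I_1<\mathcal C_1$ exactly when
$$\mu<\mu_{\rm c}:=\sup_{0<q<1}\frac{g_1(0)-g_1(q)}{\phi(q)}.$$
The numerator equals $q^\lambda\chi(q^\lambda)$, where
$$\chi(z)=-\frac1z\log\Big(1-\frac z{1+\sigma_1^2}\Big)$$
is strictly increasing and $\chi(1)=2\mathcal C_1$. The denominator is at least $q^\lambda h_\lambda$, where $h_\lambda=\sum_{j=2}^\lambda1/j$. Hence
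$$\mu_{\rm c}\le2\mathcal C_1/h_\lambda. \tag{12}$$
Testing $q=1-1/(\lambda\log\lambda)$ shows that $\mu_{\rm c}\sim2\mathcal C_1/\log\lambda$.

Choose $\mu<\mu_{\rm c}$ with a unique minimizer $m$, and so close to $\mu_{\rm c}$ that $\mu\sim\mu_{\rm c}$ and $\mathcal I_1\ge\mathcal C_1-\mu^3$. The minimizer satisfies $\mu\phi(m)<m^\lambda\chi(m^\lambda)$. Thus $\chi(m^\lambda)>\mu h_\lambda\to2\mathcal C_1$, and so $m^\lambda\to1$.

Now (11) gives $\lambda(1-m)\sim\sigma_1^2x\sim\sigma_1^2\mu$. Since $|g_1''(1)|\le\lambda^2(1+\sigma_1^2)/\sigma_1^4$, we have
$$g_1^*(t)=\int_m^1(1-q)|g_1''(q)|\,dq\le\frac{1+\sigma_1^2+o(1)}2\,\mu^2 .$$
Proposition 2(c) and Theorem 1(a) achieve every rate below $B-\mathcal I_2$. By (7) and $\mathcal I_2\le\mathcal C_2$,
$$B-\mathcal I_2\ge C_{\rm W}-\mu^3-\tfrac12g_1^*(t).$$
This matches the converse. ∎

**Theorem 3 (Least squares).** *For fixed $0<\sigma_1^2<\sigma_2^2$, we have $G_{\rm LS}(\lambda)=\Theta(1/\log^2\lambda)$ as $\lambda\to\infty$.*

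*Proof:* The lower bound follows from Theorem 2. The upper bound is proved in Appendix D. ∎

**Conclusion 1.** *At fixed noise levels, the smallest order that brings the schemes of Section II within $\epsilon$ of Wyner's limit satisfies $\log\lambda\sim\mathcal C_1\sqrt{(1+\sigma_1^2)/\epsilon}$ as $\epsilon\to0$. With least squares, it satisfies $\log\lambda=\Theta(\epsilon^{-1/2})$.*

### B. Fields of Fixed Order

**Theorem 4.** *Let $\Lambda=\lambda/\sigma_1^2>1$. Every rate achievable with a blind estimator and order at most $\lambda$ satisfies*
$$R\le\frac12\log\frac\Lambda{\log\Lambda}+\frac1{2e}.$$
*For fixed $\lambda\ge2$ and fixed $\sigma_2$, we have $G(\lambda)=\frac12\log\log(1/\sigma_1^2)+O(1)$ as $\sigma_1\to0$.*

*Proof:* Assume $R>0$ and put $\bar x=1-x$. By (8),
$$2R\le\log\Lambda+(\log\bar x-\bar x\log\Lambda)+x\log\frac ex-\bar x\log\bar x .$$
The last three terms are at most $-\log\log\Lambda-1$, $1$ and $1/e$, respectively. This proves the first claim and the lower bound on the gap.

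For the upper bound, take $\Phi(q)=q^2$, $\theta=0$ and $\mu\le1$. With $\delta=1-m$, the derivative of the objective in (3) has the sign of
$$\mu\sigma_1^2-2(1-\mu)\delta-\mu\delta^2. \tag{13}$$
This expression is monotone in $\delta$. For small $\sigma_1$, the minimizer is therefore unique and has $2(1-\mu)\delta\le\sigma_1^2$. Choosing $\mu=1-1/\log(1/\sigma_1^2)$ gives
$$2B\ge\log(1/\sigma_1^2)-\log\log(1/\sigma_1^2)-O(1).$$
Apply Proposition 2(c) and Theorem 1(a), with $\mathcal I_2\le\mathcal C_2$. ∎

## V. Comments on the Original Scheme

**Randomization is necessary.** The scheme in [1, Sec. V-B] uses one codeword per message. It regards zero least-squares overlap at the eavesdropper as secrecy. This does not imply a vanishing leakage rate. Indeed, mutual information is concave in the signal-to-noise ratio, so a deterministic outer encoder has
$$I(M;\mathbf y_2|\mathcal V)\ge\frac{v_1}{v_2}\,I(M;\mathbf y_1|\mathcal V).$$

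**The codebook is not the main source of the gap.** At unit power, the 30 dB example of [1] has $\Phi(q)=q^2$, $\sigma_1^2=0.002$ and $\sigma_2^2=2$. Wyner's limit is 4.19 bits, and the rate plotted there is 3.14 bits.

For $\theta=0$ and $\mu\le1$, Theorem 1 is exact in this example. Numerical evaluation of (13) gives an optimal secure rate of about 2.90 bits, near $\mu=0.82$. The bound $B$, which needs only reliability, has a maximum of about 3.20 bits.

**Joint decoding removes the gap.** For $\Phi(q)=q^2$, $\theta=0$ and $\mu\ge4\mathcal C_1$, inequality (12) gives $\mathcal I_1=\mathcal C_1$. Decode a randomly binned uniform codebook directly from $(\mathbf y_1,\mathcal V)$ by thresholding the information density. By Proposition 2(a) and the secrecy argument of Theorem 1(a), this achieves every rate below $C_{\rm W}$.

## VI. Conclusions and Final Remarks

Fyodorov's encryption with a blind estimator and an independently chosen outer code approaches Wyner's limit only as the order of the field grows. The best gap decays as $1/\log^2\lambda$, and denser codebooks cannot improve this.

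The exact constant for least squares remains open. So does the exact rate of a given field when $g_2^*(t)>0$ and only the message is decoded. Our converse does not cover outer codes designed for a particular realization of the field. We make no claim about the computational cost of the estimators.

## Appendix A: Information of an Arbitrary Input

We write $\mu$ for $D/N$, which causes only $o(1)$ errors. All estimates are uniform in the law $P$ of $\mathbf s$.

Realize the auxiliary channels through the process $r\sqrt D\,\mathbf s+\mathbf W_r$, where $\mathbf W$ is a Brownian motion. Let $\mathcal O_{k,r}$ consist of this process up to time $r$ and the pairs $(\mathcal V_n,y_n)_{n\le k}$. Let $\bar{\mathbf s}$ and $\boldsymbol\Sigma$ be the posterior mean and covariance, $\langle\cdot\rangle$ the posterior average, and $\imath(k,r)$ the information density. Define
$$q=\|\bar{\mathbf s}\|^2,\qquad m(k,r)=\mathbb Eq,\qquad F(k,r)=\tfrac2N\mathbb E\,\imath(k,r).$$
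Put $T=r_0+1+r_{\max}$, and write $\operatorname{av}$ for $\frac1N\sum_{k<N}\int_0^Tdr$.

### A. Posterior Overlaps

The Gaussian channel identities [12], [13] are
$$\partial_rF=\mu(1-m),\qquad \partial_rm=D\,\mathbb E\|\boldsymbol\Sigma\|_F^2 .$$
As in [12], the second identity gives $\int_0^T\mathbb E\|\boldsymbol\Sigma\|_F^2\,dr\le1/D$ for every $k$. For independent posterior samples $\mathbf s^1,\mathbf s^2$,
$$\big\langle((\mathbf s^1)^{\mathsf T}\mathbf s^2-q)^2\big\rangle\le3\|\boldsymbol\Sigma\|_F,\qquad\big\langle(\bar{\mathbf s}^{\mathsf T}\mathbf s^1-q)^2\big\rangle\le\|\boldsymbol\Sigma\|_F. \tag{14}$$
If $q'$ is computed from a larger set of observations, orthogonality of conditional expectations gives
$$\mathbb E|q'-q|\le2\sqrt{\mathbb Eq'-\mathbb Eq}. \tag{15}$$

### B. Adding One Observation

We have $N[F(k+1,r)-F(k,r)]=-1-2\,\mathbb E\log Z$, where
$$Z=\Big\langle\exp\Big(-\frac{(y_{k+1}-\mathcal V_{k+1}(\mathbf s^1))^2}{2v}\Big)\Big\rangle\in(0,1].$$
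Given $\mathcal O_{k,r}$, the true input is itself a posterior sample. Hence $\mathbb EZ^j$ is the expectation of a fixed continuous function of the Gram matrix of $j+1$ posterior samples.

Replacing all off-diagonal entries of this matrix by $q$ gives the moments for a scalar Gaussian channel with signal variance $\xi(q)$. For that channel, $-1-2\,\mathbb E\log Z=g(q)$. In both models, Jensen's inequality bounds $\mathbb E\log^2Z$ uniformly. We may thus truncate the logarithm and approximate it by a polynomial. By (14), for each $\epsilon>0$,
$$\big|N[F(k+1,r)-F(k,r)]-\mathbb Eg(q)\big|\le\epsilon+C_\epsilon\,\mathbb E\|\boldsymbol\Sigma\|_F. \tag{16}$$

### C. Splitting the Input Law

Write $\imath=-H(\mathbf s)-\log\int e^{-H}dP$, where
$$H(\mathbf u)=\frac1{2v}\sum_{n\le k}(y_n-\mathcal V_n(\mathbf u))^2+\frac12\|\mathbf z_r-\sqrt{rD}\,\mathbf u\|^2 .$$
For fixed $\mathbf s$, the squared gradient of $H(\mathbf u)$ in the Gaussian variables $(\mathbf w/\sqrt v,\mathbf z,\mathbf j_1,\dots,\mathbf j_k)$ is at most $CH(\mathbf u)$. Also $\mathbb E\langle H\rangle=\mathbb EH(\mathbf s)=(k+D)/2$. The Gaussian Poincaré inequality gives
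$$\mathbb E\operatorname{Var}(\imath|\mathbf s)=O(N). \tag{17}$$

Divide $[0,N]\times[0,T]$ into $p^2$ equal cells, rounding the first coordinate, and put $h=T/p$. For a cell with lower corner $(k',r')$, set
$$\hat q=1-\frac2{Dh}\big[\imath(k',r'+h)-\imath(k',r')\big].$$
By Girsanov's formula (see [14]), the bracket equals
$$\frac D2\int_{r'}^{r'+h}\|\mathbf s-\bar{\mathbf s}\|^2dr+\sqrt D\int_{r'}^{r'+h}(\mathbf s-\bar{\mathbf s})^{\mathsf T}d\mathbf W_r .$$
Hence $\mathbb E[\hat q|\mathbf s]\in[-3,1]$. By (14), $\hat q$ is within $o(1)$ in $L^1$ of the average of $q(k',\cdot)$ over $[r',r'+h]$.

The function $m$ is nondecreasing in both arguments. Its increments across the cells telescope along diagonals, so their sum is at most $2p$. By (15),
$$\operatorname{av}\mathbb E|q-\hat q|\le Cp^{-1/2}+o(1).$$
By (17), we may replace $\hat q$ by $\mathbb E[\hat q|\mathbf s]$ in this bound.

Let $\omega(\mathbf s)$ list the $p^2$ numbers $\mathbb E[\hat q|\mathbf s]$, rounded to multiples of $1/p$. The number $L$ of possible values depends only on $p$. For uniform $P$, rotation invariance makes $\omega$ constant.

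Use a subscript $\omega$ for quantities computed under the prior $P(\cdot|\omega)$. The I-MMSE relation gives
$$\frac D2\int_0^T(\mathbb Eq_\omega-\mathbb Eq)\,dr=I(\omega;\mathbf z_T|\mathcal O_{k,0})\le\log L .$$
By (15), $q_\omega$ is therefore also close to a function of $\omega$. Consequently,
$$\operatorname{av}\mathbb E|q_\omega-m_\omega|\le Cp^{-1/2}+o(1). \tag{18}$$
Define
$$\mathrm{err}_\omega(k,r)=N[F_\omega(k+1,r)-F_\omega(k,r)]-g(m_\omega(k,r)).$$
Then (16) and (18) give $\mathbb E\operatorname{av}|\mathrm{err}_\omega|\le Cp^{-1/2}+o(1)$.

### D. Interpolation

Fix $\omega$ and drop it from the notation. Let $\eta=p^{-1/4}$. Start at $a_N\in[r_0,r_0+\eta]$ and set $a_k=a_{k+1}+b_k/N$, with $b_k\in[0,r_{\max}]$. Writing $m_k=m(k,a_{k+1})$, we have
$$F(N,a_N)-F(0,a_0)=\frac1N\sum_{k<N}\big[g(m_k)-\mu b_k(1-m_k)\big]+\frac1N\sum_{k<N}\epsilon_k ,$$
where
$$|\epsilon_k|\le|\mathrm{err}(k,a_{k+1})|+\mu r_{\max}\big[m(k,a_{k+1}+r_{\max}/N)-m_k\big].$$

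We use two choices of the speeds $b_k$.

- If $b_k=r$ is constant, the first average is at most $g^*(r)$.
- If $b_k=|g'(m_k)|/\mu$, the first average equals $\frac1N\sum_kg^*(b_k)$. By convexity, this is at least $g^*(a_0-a_N)$.

Both $m(k,\cdot)$ and $|g'|$ are nondecreasing. In both cases, the map $a_N\mapsto a_{k+1}$ therefore has derivative at least one. Averaging over $a_N$ and changing variables bounds the error by $\eta^{-1}(\operatorname{av}|\mathrm{err}|+O(1/N))$.

The function $F$ is $\mu$-Lipschitz in $r$, and the minimum in (4) is attained in $[0,r_{\max}]$. Hence
$$\mathbb E\Big|F_\omega(N,r_0)-\min_r\{F_\omega(0,r_0+r)+g^*(r)\}\Big|\le Cp^{-1/4}+o(1).$$
Finally, $|F-\mathbb EF_\omega|\le2N^{-1}\log L$. Taking $p$ large proves Proposition 1. ∎

## Appendix B: The Uniform Input

For the uniform input, we use the classical limit $F(0,r)\to\mu\log(1+r)$. We also have the dual formulas
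$$\log(1+r)=\min_m\{\phi(m)+r(1-m)\},\qquad g(m)=\min_r\{g^*(r)+\mu r(1-m)\}.$$
Proposition 1, applied to $\lfloor\tau N\rfloor$ observations, therefore gives
$$F(\lfloor\tau N\rfloor,r)\to\min_m\{\tau g(m)+\mu\phi(m)+\mu r(1-m)\}. \tag{19}$$
Together with (17) and rotation invariance, this proves (a).

For (b), any estimator satisfies $\mathbb E\rho^2\le m(N,r)+\mathbb E\|\boldsymbol\Sigma\|_F$. Averaging over $r\in[0,r_0]$ gives
$$\mathbb E\rho^2\le1-\frac{F(N,r_0)-F(N,0)}{\mu r_0}+o(1).$$
At $(\tau,r)=(1,0)$, the right derivative of (19) in $r$ is $\mu(1-m^\star)$. Let $N\to\infty$ and then $r_0\downarrow0$.

For (c), we may assume $m^\star>0$. Since $\omega$ is constant, Appendix A provides $k=N-o(N)$ and $r=o(1)$ at which
$$\mathbb E\|\boldsymbol\Sigma\|_F+\mathbb E|q-m(k,r)|\to0 .$$
The function $F$ is concave in each argument. Uniqueness of the minimizer and (19) thus give
$$m(k,r)\le m^\star+o(1),\qquad N[F(k+1,0)-F(k,0)]\le g(m^\star)+o(1).$$
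By (16), the corresponding increment at $r$ is $g(m(k,r))+o(1)\ge g(m^\star)-o(1)$. The increment at $0$ exceeds the increment at $r$ by
$$2I(\mathbf z_r;y_{k+1}|\mathcal O_{k,0},\mathcal V_{k+1})\ge0 .$$
Hence this information tends to zero, and $m(k,r)\to m^\star$.

By Pinsker's inequality and the bounded moments of $y_{k+1}$, its conditional means with and without $\mathbf z_r$ differ by $o(1)$ in $L^2$. Integrating over $\mathbf j_{k+1}$ gives
$$\mathbb E\big\|\mathbb E[\psi(\mathbf s)|\mathcal O_{k,0}]-\mathbb E[\psi(\mathbf s)|\mathcal O_{k,r}]\big\|^2\to0 .$$
The squared distance of the second vector from $\psi(\bar{\mathbf s})$ is
$$\langle\Phi((\mathbf s^1)^{\mathsf T}\mathbf s^2)\rangle-2\langle\Phi(\bar{\mathbf s}^{\mathsf T}\mathbf s^1)\rangle+\Phi(q),$$
which tends to zero by (14).

Let $\hat{\mathbf u}$ minimize $\|\psi(\mathbf u)-\mathbb E[\psi(\mathbf s)|\mathcal O_{k,0}]\|$ over the unit ball. This rule does not use the auxiliary channel. We have $\|\psi(\hat{\mathbf u})-\psi(\bar{\mathbf s})\|\to0$, so $\hat{\mathbf u}=\pm\bar{\mathbf s}+o(1)$ in probability. Both $\mathbf s^{\mathsf T}\bar{\mathbf s}$ and $\|\bar{\mathbf s}\|^2$ tend to $m^\star$. Thus $\hat{\mathbf u}/\|\hat{\mathbf u}\|$ has $\rho^2\to m^\star$. Conjugation by a random rotation makes it blind. ∎

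## Appendix C: Replacing the Estimate by a Gaussian Channel

We first bound the density of $\rho$. For this purpose, $\mathbf s$ may be taken uniform. Its posterior is proportional to $e^{\ell}$, where $\ell(\mathbf u)=-\|\mathbf y_1-\mathcal V(\mathbf u)\|^2/(2v_1)$. With derivatives taken on the sphere, put
$$f(\mathbf u)=\mathbf u^{\mathsf T}\hat{\mathbf s},\qquad \mathcal Lf=\operatorname{tr}\nabla^2f+\nabla\ell^{\mathsf T}\nabla f=-(D-1)f+\nabla\ell^{\mathsf T}\nabla f. \tag{20}$$
For Lipschitz $\varphi$, integration by parts under the posterior gives
$$\mathbb E[\varphi'(\rho)(1-\rho^2)]=-\mathbb E[\varphi(\rho)\,\mathcal Lf(\mathbf s)].$$
Here $\mathbb E|\mathcal Lf(\mathbf s)|\le D+\mathbb E\|\nabla\ell(\mathbf s)\|=O(N)$. Taking $\varphi'$ to be the indicator of an interval shows that $\rho$ has density $O(N)$ on compact subsets of $(-1,1)$.

Let $\zeta=\rho/\sqrt{1-\rho^2}$ and fix $\epsilon\in(0,1)$. By Markov's inequality, some interval in $[-\sqrt{t'},\sqrt{t'}]$ of length at most $\epsilon$ contains $\zeta$ with probability bounded away from zero. Condition on this event, and let $\zeta_0$ be a point of the interval. The law of $(M,\mathbf s)$ is unchanged, the error probability still vanishes, and $\zeta$ still has density $O(N)$.

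Let $\mathbf z_\perp$ be the projection of $\mathbf z$ on $\mathbf s^\perp$. The conditioned estimate has the law of the direction of
$$\mathbf a=\mathbf z_\perp+\zeta\|\mathbf z_\perp\|\,\mathbf s .$$
We generate $\mathbf a$ independently of the field and of the eavesdropper's noise. Compare it with $\mathbf b=\zeta_0\sqrt D\,\mathbf s+\mathbf z$. The two vectors differ only along $\mathbf s$. For every $\mathbf s$, the density bound gives
$$\mathbb E\|\mathbf a-\mathbf b\|^2+D_{\rm KL}(P_{\mathbf a|\mathbf s}\|P_{\mathbf b|\mathbf s})\le C\epsilon^2N+O(\log N).$$

We now use the continuity argument of Polyanskiy and Wu [15]. For any law of $\mathbf s$, the density $p_{\mathbf b}$ satisfies $\|\nabla\log p_{\mathbf b}(\mathbf u)\|\le\|\mathbf u\|+\sqrt{t'D}$. Also
$$h(\mathbf a)=-\mathbb E\log p_{\mathbf b}(\mathbf a)-D_{\rm KL}(P_{\mathbf a}\|P_{\mathbf b}).$$
Cauchy–Schwarz and convexity of the divergence give $|h(\mathbf a)-h(\mathbf b)|\le C\epsilon N$ for large $N$, uniformly in the input law.

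Apply this to the unconditional law, to the laws given $M$, and to point masses. Replacing $\mathbf a$ by $\mathbf b$ then changes $I(M;\cdot)$ and $I(\mathbf s;\cdot|M)$ by at most $C\epsilon N$. Moreover, $\mathbf b$ is a degraded version of $\mathbf z_{t'}$. Fano's inequality for $\mathbf a$, followed by $\epsilon\downarrow0$, proves the first claim of Lemma 1.

Suppose that a point $\check{\mathbf s}(\mathbf a)$ of the sphere equals $\mathbf s$ w.h.p. Then
$$I(\mathbf s;\mathbf y_2|\mathbf a,M,\mathcal V)\le\frac{\mathbb E\|\mathcal V(\mathbf s)-\mathcal V(\check{\mathbf s})\|^2}{2v_2}=o(N).$$
Hence $I(\mathbf s;\mathbf y_2|M,\mathcal V)\le I(\mathbf s;\mathbf a|M)+o(N)$, and the second claim follows. ∎

## Appendix D: Analysis of Least Squares

Let $\Phi(q)=q^\lambda$ and $\theta=0$, and take $\mathbf s$ uniform. We drop the index 1 from $\sigma$, $\mathbf y$ and $\mathbf w$. For a constant $A=A(\sigma)$ fixed below and for large $\lambda$, choose $\mu\sim2\mathcal C_1/\log\lambda$ such that
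$$\mu\log\frac\lambda{\mu\sigma^2}=2\mathcal C_1-A\mu^2. \tag{21}$$
In bounds such as $O(\mu^2)$, the constants depend only on $\sigma$. We prove that the least-squares estimate satisfies
$$\lambda(1-\rho^2)\le\mu\sigma^2+O(\mu^2)\quad\text{w.h.p.} \tag{22}$$
Theorem 1(a) then applies with $B\ge\mathcal C_1-A\mu^2/2-O(\mu^2)$. Since $\mathcal I_2\le\mathcal C_2$, this proves Theorem 3.

Let $\mathcal E(\mathbf u)=\|\mathbf y-\mathcal V(\mathbf u)\|^2/N$. Write $\mathbf u=\rho\mathbf s+\boldsymbol\delta$ with $\boldsymbol\delta\perp\mathbf s$, and expand
$$\mathcal V(\mathbf u)=\rho^\lambda\mathcal V(\mathbf s)+\sqrt\lambda\,\rho^{\lambda-1}\mathbf G\boldsymbol\delta+\mathcal R(\mathbf u). \tag{23}$$
Here $\mathbf G$ is a standard Gaussian matrix on $\mathbf s^\perp$, and $\mathcal R$ collects the terms of degree at least two in $\boldsymbol\delta$. The objects $\mathcal V(\mathbf s)$, $\mathbf G$ and $\mathcal R$ are independent. With $\mathbf h=\mathbf G^{\mathsf T}\mathbf w/\|\mathbf w\|$, define
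$$a=\lambda(1-\rho^2),\qquad\alpha=\sqrt\lambda\,\frac{\mathbf h^{\mathsf T}\boldsymbol\delta}{\|\mathbf h\|},\qquad\beta=\sqrt{a-\alpha^2},\qquad\bar a=2(1-|\rho|^\lambda).$$
Note that $2(1-e^{-a/2})\le\bar a\le a$.

### A. A Trial Point

Take $\rho>0$, $\alpha=\sigma\sqrt\mu$ and $\beta=0$. Given $(\mathbf w,\mathbf h)$, the residual is Gaussian. Its mean is $(1-\alpha\rho^{\lambda-1}\|\mathbf h\|/\|\mathbf w\|)\mathbf w$, and its covariance is at most $\bar a\mathbf I$. Since $\rho^{\lambda-1}=1-O(\mu)$,
$$\min\mathcal E\le\sigma^2(1-\mu)+O(\mu^2)\quad\text{w.h.p.} \tag{24}$$

### B. Excluding Distant Points

If $a>\mu^{-1/2}$, then $|\rho|^\lambda\le\mu^2$. Replace $\mathcal V(\mathbf s)$ in (23) by an independent copy. This gives a field $\mathcal V'$ with the same law that is independent of $\mathbf y$. At these distant points, it is w.h.p. within $2\mu^2\sqrt N$ of $\mathcal V$.

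By (24), a distant minimizer would therefore place $\mathbf y$ in the tube
$$\mathcal T=\{\mathbf y':\min_{\mathbf u}\|\mathbf y'-\mathcal V'(\mathbf u)\|^2\le N\varrho\},\qquad\varrho=\sigma^2(1-\mu)+K\mu^2,$$
where $K$ depends only on $\sigma$. We bound the volume of this tube by the argument of Heintze and Karcher [18].

Put $d=D-1$ and $\mathbf J=\nabla\mathcal V'(\mathbf u)$. Since $N>2D$, the matrix $\mathbf J$ almost surely has full rank at every point. Each point of $\mathcal T$ can be written as $\mathcal V'(\mathbf u)+\mathbf b$ with $\mathbf u$ a minimizer of the distance. Then
$$\mathbf J^{\mathsf T}\mathbf b=\mathbf 0,\qquad\mathbf H:=\mathbf J^{\mathsf T}\mathbf J-\sum_nb_n\nabla^2\mathcal V'_n(\mathbf u)\succeq0 .$$
The Jacobian of $(\mathbf u,\mathbf b)\mapsto\mathcal V'(\mathbf u)+\mathbf b$ is $\det\mathbf H/\sqrt{\det\mathbf J^{\mathsf T}\mathbf J}$. The area and coarea formulas give
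$$\mathbb E\operatorname{vol}\mathcal T\le|\mathbb S^d|\int_{\|\mathbf b\|^2\le N\varrho}\frac{\mathbb E\big[\det\mathbf H\;1\{\mathbf H\succeq0\}\,\big|\,\mathbf J^{\mathsf T}\mathbf b=\mathbf 0\big]}{(2\pi\lambda\|\mathbf b\|^2)^{d/2}}\,d\mathbf b .$$

For $\mathbf H\succeq0$, we have $\det\mathbf H\le(\lambda N)^d\exp(\operatorname{tr}\mathbf H/(\lambda N)-d)$. Expanding the field at $\mathbf u$ as in (23) shows that, under the conditioning,
$$\operatorname{tr}\mathbf H=\lambda\chi^2_{(N-1)d}+\lambda d\,\|\mathbf b\|Z_1+\sqrt{2\lambda(\lambda-1)d}\,\|\mathbf b\|Z_2 .$$
The chi-square variable and the standard Gaussians $Z_1,Z_2$ are independent. Their moment generating functions bound the conditional expectation by $(\lambda N)^de^{\mu^2\|\mathbf b\|^2/2+o(N)}$. Integrating over $\mathbf b$ yields
$$\frac2N\log\mathbb E\operatorname{vol}\mathcal T\le\log(2\pi e\varrho)+\mu\log\frac{e\lambda}{\mu\varrho}+\mu^2\varrho+o(1).$$

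By (21), the right side equals $\log(2\pi e(1+\sigma^2))-A\mu^2+O(\mu^2)$. On a set of probability tending to one, the density of $\mathbf y$ is at most $(2\pi e(1+\sigma^2))^{-N/2}e^{o(N)}$. For large enough $A$, we obtain $\Pr\{\mathbf y\in\mathcal T\}\to0$. Thus the minimizer has $a\le\mu^{-1/2}$ w.h.p.

### C. The Component along the Score

We next show that every estimator has an almost deterministic value of $\alpha$ given $\rho$. For the operator (20), the integrated Bochner formula reads
$$\langle(\mathcal Lf)^2\rangle=\big\langle\|\nabla^2f\|_F^2+(D-2)\|\nabla f\|^2-\nabla f^{\mathsf T}\nabla^2\ell\,\nabla f\big\rangle .$$
Hence $\mathbb E(\mathcal Lf(\mathbf s))^2\le2D+\mathbb E\|\nabla^2\ell(\mathbf s)\|_{\rm op}$. For fixed $\lambda$ this is $O(N)$, because
$$\sigma^2\nabla^2\ell(\mathbf s)=-\lambda\mathbf G^{\mathsf T}\mathbf G+\sum_nw_n\nabla^2\mathcal V_n(\mathbf s).$$
Thus $\mathcal Lf(\mathbf s)=o(N)$ in probability. Since $\nabla\ell(\mathbf s)=\sqrt\lambda\,\|\mathbf w\|\mathbf h/\sigma^2$, the estimate satisfies
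$$\alpha=\rho\sigma\sqrt\mu+o(1)\quad\text{w.h.p.} \tag{25}$$

### D. The Remaining Component

We use Gordon's inequality [17] in the following form. Let $Y(\mathbf u)$ be a centered Gaussian process with constant variance $\varsigma^2$, and let $\mathbf Y(\mathbf u)$ consist of $n$ independent copies. Then
$$\mathbb E\min_{\mathbf u}\|\mathbf Y(\mathbf u)\|\ge\varsigma\sqrt{n-1}-\mathbb E\max_{\mathbf u}Y(\mathbf u).$$

Condition on $(\mathbf w,\mathbf h)$, and consider a slice of the sphere with fixed $(\rho,\alpha,\beta)$. On the slice, an entry of $\mathcal V$ has increment variance at most $\lambda\|\boldsymbol\delta-\boldsymbol\delta'\|^2$. For an entry of $\mathcal R$, this bound is multiplied by $1-\rho^{2\lambda-2}\le\bar a$. By the Sudakov–Fernique comparison with a linear process, the expected maxima are at most $\beta\sqrt D$ and $\beta\sqrt{\bar aD}$, respectively.

Split the residual into its components along $\mathbf w$ and orthogonal to $\mathbf w$. The orthogonal part of the field is independent of $\mathbf h$. Apply (23) to the first component and Gordon's inequality to the second. By Gaussian concentration, their norms divided by $\sqrt N$ are w.h.p. at least
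$$\sigma-|\alpha|\sqrt\mu-\beta\sqrt{\mu\bar a}-o(1)\qquad\text{and}\qquad\sqrt{\bar a}-\beta\sqrt\mu-o(1).$$
For fixed $\lambda$, the field is $O(\sqrt N)$-Lipschitz w.h.p. A finite net of slices therefore makes these bounds uniform over the sphere.

At the minimizer, (25) now gives
$$\mathcal E\ge\sigma^2(1-2\mu)+\bar a-2(1+\sigma)\beta\sqrt{\mu\bar a}-o(1).$$
Comparison with (24) yields
$$\bar a\le\mu\sigma^2+2(1+\sigma)\beta\sqrt{\mu\bar a}+O(\mu^2). \tag{26}$$
In particular, $\bar a=O(\mu+\mu a)$. Since $a\le\mu^{-1/2}$, we first get $\bar a=O(\sqrt\mu)$ and hence $a=O(\sqrt\mu)$. A second application gives $a=O(\mu)$.

By (25), we then have $\bar a=a+O(\mu^2)=\mu\sigma^2+\beta^2+O(\mu^2)$. Inequality (26) becomes $\beta^2=O(\mu\beta+\mu^2)$, so $\beta=O(\mu)$. This proves (22). ∎
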